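# Recovering Moments from Incomplete Data: A Short Proof for the Linear Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohan, Thoemmes and Pearl showed how to recover means, variances and covariances in linear Gaussian models when data are Missing Not At Random, even when a variable causes its own missingness. We derive all their recovery results from one fact: a suitable regression residual is independent of the regressors and the missingness indicators jointly. Each estimand then follows by taking a moment of a single linear equation. No conditional variance formula or path analysis is needed. In particular, their algorithm for the variance of a self-masking variable is replaced by a one-line calculation that uses one auxiliary variable instead of two and allows latent confounders.

## 1 Introduction

Discarding incomplete records usually biases means and variances, but it can leave a regression intact. This observation underlies the selection formulas of Pearson [1903], Aitken [1934] and Lawley [1943]. Brown [1990] and Little [1994] applied it to a variable that causes its own missingness, known as a *self-masking* variable, by treating that variable as a regressor. Little and Wang [1996] extended the method to vectors and covariates.

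Mohan, Thoemmes and Pearl [2018], henceforth MTP, gave a graphical treatment in which the auxiliary variables may themselves be incomplete. Sportisse *et al.* [2020] adapted it to probabilistic principal component analysis. The main result of MTP, the recoverability of first and second moments, comes in two parts. Their Theorems 1–3 treat variables that can be separated from the missingness indicators. Their Theorem 5 and Algorithm 1 treat variables that cannot.

In this paper we prove both parts by one argument. The regression invariance and the resulting moment identities are classical; our contribution is the shorter derivation. Section 3 contains the only lemma, and Sections 4 and 5 deduce the two parts. Section 6 compares the proof with earlier ones. The appendix matches our statements to those of MTP.

## 2 Preliminaries

### 2.1 Missingness Graphs and Linear Models

Let $V_o$ and $V_m$ be the sets of fully and partially observed variables. The indicator $R_x$ is $0$ when $X$ is recorded and $1$ otherwise; it is identically $0$ for $X\in V_o$. We write $R_{xz}$ for the vector of indicators of $X$ and $Z$, and likewise for other sets.

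A missingness graph, or m-graph (Mohan *et al.* [2013]), is a causal diagram over these variables, their indicators and any latent variables. Its only role in our proofs is that d-separation implies conditional independence (Pearl [2009], chapter 1).

In the model of MTP, the variables in $V_o\cup V_m$ obey linear equations with Gaussian errors and so are jointly Gaussian. No functional form is prescribed for the indicators. Records are independent and identically distributed.

### 2.2 Recoverability

A quantity is *recoverable* if it can be estimated consistently under every strictly positive observed-data distribution that the model generates. We use only two consequences of positivity: the Gaussian law is nonsingular, and the variables in a regression are all recorded with positive probability. Sums and products of recoverable quantities are recoverable, as are quotients with nonzero denominators.

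**Definition 1** (Complete-case regression). *Let $T$ be a variable and $W$ a possibly empty vector of other variables, all in $V_o\cup V_m$. The complete-case regression of $T$ on $W$ is the affine function $\ell$ that minimizes $E[(T-\ell(W))^2\mid R_{tw}=0]$. We denote its intercept by $c$, its coefficients by $\alpha$, and the minimum value by $\sigma^2$.*

The coefficients of $X$, $Y$ and $Z_i$ are written $\alpha_x$, $\alpha_y$ and $\alpha_i$. Moments written without conditioning refer to the whole population.

## 3 Recovering a Regression Equation

**Lemma 1.** *If $T\perp\!\!\!\perp R_{tw}\mid W$, then the complete-case regression of $T$ on $W$ equals the population regression, and $c,\alpha,\sigma^2$ are recoverable. In the whole population,*

$$T=c+\alpha'W+\epsilon,\qquad E(\epsilon)=0,\quad var(\epsilon)=\sigma^2,\quad \epsilon\perp\!\!\!\perp W. \tag{1}$$

*Proof.* Write $R=R_{tw}$. Let $m(W)$ be the least squares affine predictor of $T$ in the whole population, and let $\epsilon=T-m(W)$. Like every least squares residual, $\epsilon$ has mean zero and is uncorrelated with $W$. Uncorrelated jointly Gaussian vectors are independent, so $\epsilon\perp\!\!\!\perp W$.

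Given $W$, the residual is a shift of $T$, so $\epsilon\perp\!\!\!\perp R\mid W$. Hence $P(\epsilon\mid W,R)=P(\epsilon\mid W)=P(\epsilon)$, that is,

$$\epsilon\perp\!\!\!\perp (W,R). \tag{2}$$

For an affine $\ell$, square $T-\ell(W)=\epsilon+(m-\ell)(W)$ and average over the complete cases. By (2), the cross term vanishes and

$$E[(T-\ell(W))^2\mid R=0]=var(\epsilon)+E[((m-\ell)(W))^2\mid R=0].$$

The last term is positive for $\ell\ne m$, because a nonzero affine function of a nonsingular Gaussian vector is almost surely nonzero. So $m$ is the unique minimizer and $\sigma^2=var(\epsilon)$, which proves (1).

The same positivity says that the complete-case second moment matrix of $(1,W)$ is nonsingular. Sample least squares is therefore consistent for $c,\alpha,\sigma^2$, by the law of large numbers and continuity. □

**Example 1.** *Consider $X\to Y\to R_y$ with $Y=X+e$, where $X$ and $e$ are independent standard Gaussians. Regressing $X$ on $Y$ leaves the residual $\epsilon=X-Y/2=(X-e)/2$. It is not a structural error term, yet it is independent of $(Y,R_y)$. Whatever the masking mechanism, the complete cases give $c=0$, $\alpha_y=1/2$ and $\sigma^2=1/2$.*

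## 4 Recovering Moments of Separable Variables

From here on, $X$, $Y$ and $Z_1,\dots,Z_n$ are distinct variables in $V_o\cup V_m$, and $Z=(Z_1,\dots,Z_n)$ may be empty.

**Theorem 1** (Recovering mean, variance and covariance; MTP Theorems 1–3). *If $X\perp\!\!\!\perp R_{xz}\mid Z$, the complete-case regression of $X$ on $Z$ gives*

$$E(X)=c+\sum_i\alpha_iE(Z_i), \tag{3}$$

$$var(X)=\sigma^2+\sum_{i,j}\alpha_i\alpha_j\,cov(Z_i,Z_j). \tag{4}$$

*If $Y\perp\!\!\!\perp R_{xyz}\mid X,Z$, the complete-case regression of $Y$ on $(X,Z)$ gives*

$$cov(Y,X)=\alpha_x\,var(X)+\sum_i\alpha_i\,cov(Z_i,X). \tag{5}$$

*Each left side is recoverable whenever the moments on its right side are.*

*Proof.* In the first case Lemma 1 gives $X=c+\sum_i\alpha_iZ_i+\epsilon$; take means and variances. In the second it gives $Y=c+\alpha_xX+\sum_i\alpha_iZ_i+\epsilon$; take covariances with $X$. □

## 5 Recovering Moments under Self-masking

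When $Y$ causes $R_y$, it cannot be the response in Lemma 1. It can still be a regressor.

**Theorem 2** (Recovering $E(Y)$ and $var(Y)$; MTP Theorem 5 and Algorithm 1). *Suppose that $X\perp\!\!\!\perp R_{xyz}\mid Y,Z$ and that $\alpha_y\neq0$ in the complete-case regression of $X$ on $(Y,Z)$. Then*

$$E(Y)=\frac{E(X)-c-\sum_i\alpha_iE(Z_i)}{\alpha_y}, \tag{6}$$

$$var(Y)=\frac{var\big(X-\sum_i\alpha_iZ_i\big)-\sigma^2}{\alpha_y^2}. \tag{7}$$

*Thus $E(Y)$ is recoverable if the mean of $(X,Z)$ is, and $var(Y)$ is recoverable if the covariance matrix of $(X,Z)$ is.*

*Proof.* Lemma 1 gives $X-\sum_i\alpha_iZ_i=c+\alpha_yY+\epsilon$. The right side has mean $c+\alpha_yE(Y)$ and variance $\alpha_y^2\,var(Y)+\sigma^2$. □

Equation (6) is the estimand of MTP, so their theorem also needs $\alpha_y\ne0$. Appendix 8.3 shows that recoverability itself can fail without it.

**Example 2.** *Example 4 of MTP concerns the graph with edges $X_1\to Y\to X_2$, $X_1\to X_2$ and $Y\to R_y$, where $X_1$ and $X_2$ are fully observed. They recover $var(Y)$ by first identifying three path coefficients. Since $X_1\perp\!\!\!\perp R_y\mid Y$, the regression of $X_1$ on $Y$ is enough:*

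$$var(Y)=\frac{var(X_1)-\sigma^2}{\alpha_y^2}.$$

*Provided $\alpha_y\neq0$, this remains valid if $X_2$ is deleted, or if $X_1$ and $Y$ share a latent parent of unknown variance. With the numbers of Example 1 it gives $(1-\tfrac12)/\tfrac14=2$, as it should.*

## 6 Comparison with Earlier Proofs

The table lists what each derivation uses beyond the validity of a complete-case regression.

| Target | MTP | This paper |
|---|---|---|
| Mean, either case | Linear conditional mean; iterated expectation | Mean of (1) |
| Covariance | Iterated expectation of a product; expansion in raw moments; recovery of all the means involved | Covariance of (1) with a regressor |
| Variance | Law of total variance; conditional Gaussian variance formula | Variance of (1) |
| Variance under self-masking | A second auxiliary variable; identification of path coefficients; Wright's path rule, applied in two subroutines | Variance of (1), rearranged |

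The closest earlier argument is the classical selection argument cited in Section 1. Equations (3)–(5) are forms of the Pearson–Aitken–Lawley formulas. With $Z$ empty and $X$ fully observed, (6) and (7) correspond to the estimators of Brown [1990] and Little [1994].

To run that argument in the present model, one shows that the conditional mean is linear and the conditional variance constant. One then transfers both to the complete cases and integrates them against the law of the regressors. The single independence (2) replaces these steps, so that no mean or variance conditional on the regressors is ever computed.

The ingredients of (2) are standard. They are the independence of a Gaussian residual from its regressors (Anderson [2003], chapter 2) and the contraction property of conditional independence (Dawid [1979]). Lin and Liu [2026] also equate complete-case and population residuals, starting from a correctly specified conditional mean.

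The simplification is substantial for the second-moment results of MTP and modest relative to the classical argument. For the means taken alone we claim no saving in length: the calculation of MTP takes only a few lines once the facts established in Lemma 1 are granted.

## 7 Conclusions

If a Gaussian variable is separated from the relevant missingness indicators by its regressors, the equation fitted to the complete cases holds in the whole population with an independent error. The recovery results of MTP follow by taking moments of this equation. The separable and self-masking cases differ only in whether the unknown moment belongs to the response or to a regressor.

## References

A C Aitken. Note on selection from a multivariate normal population. *Proceedings of the Edinburgh Mathematical Society*, 4:106–110, 1934.

T W Anderson. *An Introduction to Multivariate Statistical Analysis*. Wiley, third edition, 2003.

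C H Brown. Protecting against nonrandomly missing data in longitudinal studies. *Biometrics*, 46:143–155, 1990.

A P Dawid. Conditional independence in statistical theory. *Journal of the Royal Statistical Society B*, 41:1–31, 1979.

D N Lawley. A note on Karl Pearson's selection formulae. *Proceedings of the Royal Society of Edinburgh A*, 62:28–30, 1943.

W Lin and S Liu. When listwise deletion works: Causal diagrams and complete-case regression. arXiv:2611.04366, 2026.

R J A Little. A class of pattern-mixture models for normal incomplete data. *Biometrika*, 81:471–483, 1994.

R J A Little and Y Wang. Pattern-mixture models for multivariate incomplete data with covariates. *Biometrics*, 52:98–111, 1996.

W Miao, P Ding, and Z Geng. Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association*, 111:1673–1683, 2016.

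K Mohan, J Pearl, and J Tian. Graphical models for inference with missing data. In *Advances in Neural Information Processing Systems 26*, pages 1277–1285, 2013.

K Mohan, F Thoemmes, and J Pearl. Estimation with incomplete data: The linear case. In *Proceedings of IJCAI*, pages 5082–5088, 2018.

J Pearl. *Causality: Models, Reasoning and Inference*. Cambridge University Press, second edition, 2009.

K Pearson. On the influence of natural selection on the variability and correlation of organs. *Philosophical Transactions of the Royal Society A*, 200:1–66, 1903.

A Sportisse, C Boyer, and J Josse. Estimation and imputation in probabilistic principal component analysis with missing not at random data. In *Advances in Neural Information Processing Systems 33*, 2020. arXiv:1906.02493.

## 8 Appendix

The proofs above do not use this appendix. It checks that they cover the statements of MTP at full strength.

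### 8.1 The Estimands of MTP

Their Theorems 1 and 5 give (3) and (6). Their Theorem 4 follows by applying (3) inductively along its ordering. Their Lemma 2, on partial regression coefficients, is contained in our Lemma 1.

The estimand in their Theorem 2 is the right side of (5) plus

$$E(X)\Big[c+\alpha_xE(X)+\sum_i\alpha_iE(Z_i)-E(Y)\Big].$$

The bracket vanishes on taking means in (1). Their formula therefore holds, and their assumption that the means are recoverable can be dropped.

Their Theorem 3 is (4) with $\sigma^2$ written as $M_{xx}-M_{zx}'M_{zz}^{-1}M_{zx}$, where $M$ is the complete-case covariance matrix. The two agree because Definition 1 gives $\sigma^2=\min_b\,(M_{xx}-2b'M_{zx}+b'M_{zz}b)$, and the minimum is attained at $b=M_{zz}^{-1}M_{zx}$.

### 8.2 Algorithm 1 of MTP

The algorithm takes a parent $X_1$ and a child $X_2$ of $Y$. We show that our theorems recover $var(Y)$ whenever it does. If it returns at line 3, then (4) applies. Otherwise, success requires three things:

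- Line 4 requires $X_1\perp\!\!\!\perp R_{x_1},R_y\mid Y$.
- Line 9 requires a recoverable variance for the source of each unblocked path between $X_1$ and $Y$. The edge $X_1\to Y$ is such a path, so $var(X_1)$ is recoverable.
- Line 11 divides by the slope of $X_1$ on $Y$, which is our $\alpha_y$. This slope must be nonzero.

These are the hypotheses for recovering $var(Y)$ by Theorem 2, with $X=X_1$ and $Z$ empty. Moreover, (5) gives $cov(X_1,Y)=\alpha_y\,var(Y)$, so the ratio formed at line 11 equals (7).

### 8.3 The Condition $\alpha_y\neq0$

Theorem 5 of MTP assumes that $X$ and $Y$ are adjacent and leaves $\alpha_y\neq0$ implicit. If $\alpha_y=0$, then (1) gives $X\perp\!\!\!\perp Y\mid Z$. Adjacent nodes are never d-separated. Hence adjacency implies $\alpha_y\ne0$ in every faithful distribution, meaning one whose conditional independencies all come from d-separation.

For unfaithful distributions adjacency is not enough, even if every edge coefficient is nonzero. We adapt Example 3 of Miao *et al.* [2016]. Let $U,e_y\sim N(0,\tfrac12)$ and $e_x\sim N(0,1)$ be independent, with $U$ latent. For $\mu\in\{-1,1\}$ put

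$$Y=U+(e_y+\mu),\qquad X=Y-2U+(e_x-\mu),$$

and let $Y$ be the only parent of $R_y$, with

$$P(R_y=0\mid Y=y)=\frac{e^{-\mu y}}{e^{y}+e^{-y}}.$$

Take $X$ to be fully observed. It is adjacent to $Y$, and $X\perp\!\!\!\perp R_y\mid Y$.

Since $X=e_y-U+e_x$, we have $cov(X,Y)=0$. Thus $X\sim N(0,2)$ is independent of $(Y,R_y)$. With $\phi$ the standard Gaussian density, the recorded values of $Y$ have subdensity

$$\phi(y-\mu)\,\frac{e^{-\mu y}}{e^{y}+e^{-y}}=\frac{e^{-1/2}\,\phi(y)}{e^{y}+e^{-y}},$$

which does not depend on $\mu$. The two models therefore have the same strictly positive observed-data distribution, while $E(Y)=\mu$ differs between them. No estimator of $E(Y)$ is consistent in both.
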